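\documentclass{amsproc}
\usepackage{amssymb}
\usepackage{amsmath}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\p}{\partial}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\wt}{\widetilde}

\begin{document}

\title[On the critical observation time]{On the critical observation time in the extension of inverse data for a first order hyperbolic system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\noindent {\bf Abstract.} We study a $2\times2$ hyperbolic system with unit speeds on the unit interval, whose $C^1$ coefficient matrix and initial state are both unknown. We ask how long the two boundary traces must be recorded before they are determined for all times. For every matrix and every initial state the critical time equals $1+2\rho$. Here $\rho\in[0,1]$ is a density of Beurling--Malliavin type, computed from the moduli of the Fourier coefficients of the state. If the matrix is known to be skew-Hermitian and the phases of these coefficients are independent and uniformly distributed, then the critical time is almost surely $1+\rho$, whatever the moduli are.

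\section{Introduction.}

A sum of $N$ geometric progressions is fixed by $2N$ consecutive terms, twice as many as are needed when the ratios are known. The same doubling appears for infinite sums. In \cite{AMM} the Boundary Control method recovers an exponential series from its values on $(0,2T_0)$, provided that the exponentials are minimal in $L_2(0,T_0)$. One application given there concerns the system
\begin{equation}\label{sys}
\left\{\begin{array}{l}
U_t=\begin{pmatrix}0&1\\1&0\end{pmatrix}U_x+P(x)U,\quad 0<x<1,\qquad U=\begin{pmatrix}u\\v\end{pmatrix},\\[3mm]
u(0,t)=u(1,t)=0,\qquad U(\cdot,0)=D,
\end{array}\right.
\end{equation}
with unknown $P\in C^1([0,1];\CC^{2\times2})$ and $D\in L_2(0,1;\CC^2)$. The \emph{response} $R(t)=(v(0,t),v(1,t))$ is recorded for $0<t<T$ and has to be extended to the whole axis.

We define the \emph{critical time} $T_*(P,D)$ as the infimum of those $T$ for which every pair $(\wt P,\wt D)$ with $\wt R=R$ on $(0,T)$ satisfies $\wt R=R$ on $\R$. No method can extend a shorter record. We call $P$ \emph{conservative} if $P^*=-P$. For such $P$ we define $T_*^c(P,D)$ in the same way, admitting only conservative $\wt P$.

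Trooshin and Yamamoto \cite{TY1,TY2} described the spectrum of (\ref{sys}) and proved uniqueness results for the coefficients from a sufficiently long record. In \cite[Section 4.2]{AMM} the extension is stated for $T>2$ and \emph{generic} $D$, that is, for states with no vanishing Fourier coefficient. The controllability time used there is $2$, so the procedure in fact requires a record of length $4$. A record longer than $4$ also underlies the results of Feizmohammadi and Kian \cite{FK} for the wave equation. They take $T>2$ for solutions even in time, and replace genericity by conditions on the initial state and on the potential near an endpoint.

In the present paper we compute the critical time of each individual pair:
\begin{equation}\label{main1}
T_*(P,D)=1+2\rho .
\end{equation}
Here $\rho$ is the density (\ref{rho}) of the moduli $|d_n|$ of the Fourier coefficients of $D$, and it takes every value in $[0,1]$. If $|d_n|$ is bounded below by a power of $|n|$, then $\rho=1$. Thus a record of length $2<T<3$ does not suffice for such states, whatever $P$ is, and the condition $T>2$ in \cite{AMM} has to be corrected.

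For conservative systems the phases of $d_n$ also matter. We prove that for arbitrary moduli and independent uniformly distributed phases
\begin{equation}\label{main2}
T_*^c(P,D)=1+\rho\quad\text{almost surely}.
\end{equation}
In this setting $T>2$ is therefore almost surely sufficient, and the bound is sharp when $\rho=1$. For generic $D$ the same two numbers are the critical times for the identification of the system. We do not decide what happens when $T$ equals the critical time.

The number $2\rho$ is the exponential type of a discrete measure. Its expression as a density is due to Poltoratski \cite{P}, and we rely on his theorem. Formula (\ref{main1}) comes from reducing the nonlinear problem to this type problem in both directions. Formula (\ref{main2}) requires in addition Theorem \ref{half} below, by which random phases halve the type. Both formulas have finite-dimensional predecessors. The conditions under which a given time series identifies a linear system are found in \cite{CR}. It is also known that about $3N/2$ samples determine $N$ undamped exponentials for almost all amplitudes \cite{PK,WZ}. For vector exponentials with suitably chosen directions the critical length is reduced in \cite{BKM}. In none of these settings does the decay of the amplitudes play a role.

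In the second section we recall Poltoratski's results and adapt them to the complex spectrum of (\ref{sys}). The third section deals with random phases. In the fourth section we show that (\ref{sys}) is equivalent to a delay equation for $R$, whose kernel can be perturbed freely away from the endpoints. The last section contains the counterexamples and the proofs of (\ref{main1}) and (\ref{main2}).

\section{Gaps of exponential series.}

Let $\omega_n$, $|n|\geqslant n_0$, be distinct complex numbers such that
\begin{equation}\label{freq}
\omega_n=\pi n+\gamma+O(1/|n|),\quad |n|\to\infty,
\end{equation}
and let $w=(w_n)_{n\in\Z}$ be a bounded nonnegative sequence. A series $\sum x_ne^{i\omega_nt}$ with coefficients of polynomial growth converges in the sense of distributions. An open interval on which it vanishes is called a \emph{gap}. We denote by $\tau(\omega,w)$ the supremum of the lengths of the gaps of all series with $x\neq0$ and $x_n=O(w_n)$. It is zero if there are no gaps.

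Convolution with a real even test function multiplies $x_n$ by a rapidly decreasing sequence, which is real when the $\omega_n$ are real. The test function can be chosen so that $x$ stays nonzero and the gap shrinks as little as we wish. We call this operation \emph{smoothing}. It shows that $\tau$ does not change when $w_n$ is multiplied by a power of $1+|n|$. Nor does $\tau$ depend on finitely many terms: they are removed by a differential operator, and a nontrivial finite sum has no gap.

We write $\widehat\varphi(z)=\int\varphi(t)e^{izt}dt$, and denote by $B_\sigma$ the space of entire functions of exponential type at most $\sigma$ which are bounded on $\R$. If the $\omega_n$ are real, $x\in\ell^1$, and $(-a,a)$ is a gap, then the Paley--Wiener theorem gives
\begin{equation}\label{ann}
\sum x_nF(\omega_n)=0,\quad F\in B_\sigma,\ \sigma<a.
\end{equation}

A family of disjoint intervals $I_j$ is \emph{long} if
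$$
\sum_j\frac{|I_j|^2}{1+\dist^2(0,I_j)}=\infty .
$$
A \emph{short partition} is a partition of $\R$ into intervals $I_j=(a_j,a_{j+1}]$, $a_j\in\Z$, for which this sum is finite and $|I_j|\to\infty$ as $|j|\to\infty$. A set $S\subset\Z$ is \emph{$\nu$-uniform} if $\#(S\cap I_j)/|I_j|\to\nu$ for some short partition. We put
\begin{equation}\label{rho}
\rho(w)=\sup\Big\{\nu:\ \sum_{n\in S}\frac{\log w_n}{1+n^2}>-\infty\ \text{ for some $\nu$-uniform } S\subset\Z\Big\}.
\end{equation}
Clearly $0\leqslant\rho(w)\leqslant1$, and $\rho(w^q)=\rho(w)$ for $q>0$.

\begin{remark}\label{ex}
If $\sum_{|n|\geqslant n_0}(1+n^2)^{-1}\log w_n>-\infty$, then $\rho(w)=1$. A $\nu$-uniform set has asymptotic density $\nu$, while a set with $\sum1/(1+|n|)<\infty$ has density zero. Hence $\rho(w)=0$ for exponentially decreasing $w$. For the same reason $\rho(w)=\nu\in(0,1)$ if $w_n=(1+n^2)^{-1}$ on $\{\lfloor k/\nu\rfloor:k\in\Z\}$ and $w_n=e^{-|n|}$ elsewhere.
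\end{remark}

We use three known facts.

\begin{proposition}\label{known}
\begin{itemize}
\item[a)] If $\omega_n=\pi n$, then $\tau(\omega,w)=2\rho(w)$.
\item[b)] Let $\mu$ be a finite complex measure on $\R$ whose Fourier transform vanishes on an interval. If $|\mu|(I_j)\leqslant e^{-\theta|I_j|}$ for a long family $\{I_j\}$ and some $\theta>0$, then $\mu=0$.
\item[c)] Let $\Omega\geqslant0$ be Lipschitz and $\int\Omega(x)(1+x^2)^{-1}dx<\infty$. Then every $B_\eta$, $\eta>0$, contains a function $\Theta\not\equiv0$ with $|\Theta|\leqslant e^{-\Omega}$ on $\R$.
\end{itemize}
\end{proposition}

Part a) is \cite[Theorem 3]{P} with $p=\infty$, applied to the masses $w_n/(1+n^2)$ at the integers. The energy condition imposed there holds automatically for separated sets \cite[Remark 3]{P}. Part b) is a case of \cite[Theorem 8]{P}, and c) is the Beurling--Malliavin theorem \cite{BM}.

For general measures the type is stable under exponentially small perturbations \cite{BS}. We need larger, complex perturbations, but only of a lattice.

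\begin{lemma}\label{type}
For every sequence satisfying (\ref{freq}) we have $\tau(\omega,w)=2\rho(w)$.
\end{lemma}

\begin{proof}
Multiplication by $e^{-i\gamma t}$ reduces the matter to $\gamma=0$. It suffices to prove that any two such sequences $\omega$, $\wt\omega$ satisfy
\begin{equation}\label{third}
\tau(\omega,w)\leqslant\tau(\wt\omega,w^{1/3}).
\end{equation}
Indeed, comparison with $\pi n$ then gives $2\rho(w^3)\leqslant\tau(\omega,w)\leqslant2\rho(w^{1/3})$. Discarding finitely many terms, we assume that $\omega_n$ and $\wt\omega_n$ lie within $1/20$ of $\pi n$.

Take a series with a gap. After translation and smoothing, $0\neq x\in\ell^1$ and the gap is $(-a,a)$. In each of the half-planes $\pm\operatorname{Im}z\geqslant1$ the function $G(z)=\sum x_n/(z-\omega_n)$ is, up to a constant factor, a one-sided Fourier--Laplace transform of the series. Hence
\begin{equation}\label{decay}
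|G(z)|\leqslant Ce^{-a|\operatorname{Im}z|}\quad\text{outside the discs }\Delta_n=\{|z-\pi n|<1\}.
\end{equation}
The functions $g_n=(z-\omega_n)G$ are holomorphic and uniformly bounded in $\Delta_n$, and $g_n(\omega_n)=x_n$. We scale $x$ so that $|g_n|\leqslant1$ there.

If $g_n$ has a zero in the disc $|z-\omega_n|\leqslant2|\wt\omega_n-\omega_n|$, let $\omega_n'$ be such a zero. Otherwise put $\omega_n'=\wt\omega_n$. In the second case Harnack's inequality for $-\log|g_n|$ gives $|g_n(\wt\omega_n)|\leqslant|x_n|^{1/3}$. Since $(\omega_n'-\omega_n)\in\ell^2$, the product
$$
\Pi(z)=\prod_n\frac{z-\omega_n}{z-\omega_n'}
$$
converges and is bounded outside the discs $\Delta_n$. With the $n$-th factor omitted it is bounded in $\Delta_n$, uniformly in $n$.

Thus $G\Pi\not\equiv0$ satisfies (\ref{decay}), and its only possible poles are simple poles at $\wt\omega_n$, with residues $\wt x_n=O(w_n^{1/3})$. By the maximum principle and Liouville's theorem, $\wt x\neq0$. For $\varphi\in C_0^\infty(-a,a)$ we integrate $G\Pi\widehat\varphi$ over the circles $|z|=\pi(m+\frac12)$ and let $m\to\infty$. This yields $\sum\wt x_n\widehat\varphi(\wt\omega_n)=0$, which proves (\ref{third}).
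\end{proof}

\section{Exponential series with random phases.}

In this section $(\omega_n)_{n\in\Z}$ is a real increasing sequence satisfying (\ref{freq}), and the $\xi_n$ are independent and uniformly distributed on the unit circle. For a bounded open interval $J$ we consider the problem
\begin{equation}\label{real}
\sum_ns_n\xi_ne^{i\omega_nt}=0\ \text{ on }J,\qquad s_n\in\R,\quad s_n=O(w_n).
\end{equation}
With complex $s_n$ the critical length of $J$ would be $2\rho(w)$, by Lemma \ref{type}.

\begin{theorem}\label{half}
With probability one the following holds for all bounded $w\geqslant0$ and all $J$.
\begin{itemize}
\item[a)] If $|J|>\rho(w)$, then (\ref{real}) has only the zero solution.
\item[b)] If $|J|<\rho(w)$, then (\ref{real}) has a nonzero solution.
\end{itemize}
\end{theorem}

Both parts follow from one local interpolation property. We put $\zeta_n=\xi_n^2$ and fix $C_0\geqslant1$ such that $|\omega_n-\pi n|\leqslant C_0$.

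\begin{lemma}\label{local}
With probability one, for all $0<\nu<\ell$ there exist $M,N_0\in\mathbb N$ and $c\in(0,1]$ with the following property. Let $N\geqslant N_0$ and $k$ be integers with $|k|\leqslant N^3$, and let $W=\Z\cap[k-N,k+N]$. Suppose that $k\in E\subset W$ and
\begin{equation}\label{unif}
\#(E\cap I)\leqslant\nu|I|+N/M\quad\text{for every interval }I.
\end{equation}
Then there are $G_1,G_2\in B_{\ell/2}$ such that
\begin{gather}
G_1(\omega_n)+\zeta_nG_2(\omega_n)=\delta_{nk},\quad n\in E,\label{int}\\
|G_j(x)|\leqslant e^N\ \ (x\in\R),\qquad
|G_j(x)|\leqslant\frac{e^{-cN}}{|x-\omega_k|^2}\ \ (x\in\R,\ |x-\omega_k|\geqslant N).\label{bnd}
\end{gather}
\end{lemma}

For large $N$ the second bound in (\ref{bnd}) applies at every $\omega_n$ with $n\notin W$.

\begin{proof}
For $n\in W$ let $z_n=\exp\big(i(\omega_n-\omega_k)/(N+C_0)\big)$. The mutual distances of these points are at least $\mathrm{const}/N$, and the points become equidistributed on the circle as $N\to\infty$.

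\emph{Step 1. A determinant.} Given any $E\subset W$, assign its consecutive elements alternately to two sets $E_1$, $E_2$, of cardinalities $r_1\geqslant r_2$ (compare the splitting in \cite{BKM}). Let $\mathcal M_E$ be the square matrix with the rows
$$
(1,z_n,\ldots,z_n^{r_1-1},\ \zeta_n,\zeta_nz_n,\ldots,\zeta_nz_n^{r_2-1}),\quad n\in E.
$$
Its determinant is affine in each $\zeta_n$. The coefficient of $\prod_{n\in E_2}\zeta_n$ is $\pm V(E_1)V(E_2)$, where $V$ is the Vandermonde determinant of the corresponding $z_n$.

We compare the determinant with this coefficient as in Mahler's inequality \cite{Ma}. If $ab\neq0$, then $|a+b\zeta_n|\geqslant\max(|a|,|b|)\,|\sin\vartheta|$, where $\vartheta=\arg(b\zeta_n/a)$ is uniformly distributed. So for all $a,b$
$$
\mathbb E|a+b\zeta_n|^{-1/2}\leqslant C\max(|a|,|b|)^{-1/2}.
$$
Integrating in one variable after another, we get
$$
\mathbb E|\det\mathcal M_E|^{-1/2}\leqslant C^{2N+1}|V(E_1)V(E_2)|^{-1/2}.
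$$
For a given $N$ there are at most $(2N^3+1)2^{2N+1}$ pairs $(k,E)$. By Markov's inequality and the Borel--Cantelli lemma there is a constant $C_1$ such that almost surely, for all large $N$ and all these pairs,
\begin{equation}\label{det}
|\det\mathcal M_E|\geqslant e^{-C_1N}|V(E_1)V(E_2)|.
\end{equation}
The rest of the proof is deterministic.

\emph{Step 2. A lower bound for moments.} Fix $\nu_1\in(\nu,\ell)$ and $\eps>0$. We claim that, if $M$ and $N$ are large and (\ref{unif}) holds, then no $x\in\CC^E$ with $\max|x_n|=1$ satisfies
\begin{equation}\label{mom}
\Big|\sum x_nz_n^m\Big|\leqslant e^{-\eps N},\quad\Big|\sum x_n\zeta_nz_n^m\Big|\leqslant e^{-\eps N},\qquad0\leqslant m\leqslant\nu_1N.
\end{equation}
Suppose that there are counterexamples with $M,N\to\infty$. We may assume $M\leqslant N$ and $\nu\leqslant1$. Cut $W$ into $\lceil\sqrt M\rceil$ nearly equal blocks. Add points to $E$ until it occupies at least the fraction $\nu$ of each block, and extend $x$ by zero. Now $\#(E\cap I)=\nu|I|+o(N)$ uniformly over the intervals $I\subset[k-N,k+N]$.

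Hence $r_j=\nu N+o(N)$, and the points $z_n$, $n\in E_j$, are asymptotically equidistributed. By separation, the pairs at distance less than $\eta$ contribute $O(\eta\log(1/\eta))$ to $N^{-2}\log|V(E_j)|$. The logarithmic energy of the uniform measure on the circle is zero, so $\log|V(E_j)|=o(N^2)$. By (\ref{det}),
\begin{equation}\label{det2}
|\det\mathcal M_E|\geqslant e^{-o(N^2)}.
\end{equation}

Let $r=\lfloor\theta N\rfloor$, where $0<\theta<\min(\nu,\nu_1-\nu)$. Consider a Lagrange basis polynomial on any $r$ of the nodes $z_n$. The $j$-th nearest neighbour of a node is at distance at least $\mathrm{const}\cdot j/N$. So the sum of the moduli of the coefficients of this polynomial is at most $(CN)^{r-1}/(r-1)!\leqslant(C'/\theta)^{\theta N}$. We fix $\theta$ so small that this does not exceed $\Lambda=e^{\eps N/8}$.

Let $F\subset E$ consist of $r$ indices with the largest $|x_n|$, and let $x_*=\min_{n\in F}|x_n|$. Denote by $q_i$, $i\in F$, the Lagrange basis on these nodes, and put $x^i=(q_i(z_n)x_n)_{n\in E}$. On $F$ the vector $x^i$ equals $x_i\delta_{in}$. By (\ref{mom}), every entry of $\mathcal M_E^Tx^i$ has modulus at most $\Lambda e^{-\eps N}$. The first entry, for an index $i$ with $|x_i|=1$, gives
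$$
1\leqslant\Lambda e^{-\eps N}+(2N+1)\Lambda x_*.
$$
So $x_*\geqslant\Lambda^{-2}$ for large $N$. The vectors $x^i$ therefore span an $r$-dimensional space, on which the Euclidean norm of $\mathcal M_E^T$ is at most $(2N+1)\Lambda^3e^{-\eps N}\leqslant e^{-\eps N/2}$. Thus $r$ singular values of $\mathcal M_E$ are at most $e^{-\eps N/2}$, and the others are at most $2N+1$. This contradicts (\ref{det2}) and proves the claim.

\emph{Step 3. Localization.} By the claim and the Hahn--Banach theorem, $x_k$ is a linear combination of the moments in (\ref{mom}), with coefficients whose moduli sum to at most $e^{\eps N}$. In other words, there are polynomials $p_1,p_2$ of degree at most $\nu_1N$, bounded by $e^{\eps N}$ on the circle, such that $p_1(z_n)+\zeta_np_2(z_n)=\delta_{nk}$ on $E$.

We take $\eta=(\ell-\nu_1)/2$, $\eps=c=\min(1,\eta/(3e))$ and $m=\lfloor\eta N/e\rfloor$, and set
$$
G_j(\omega_k+x)=p_j\big(e^{ix/(N+C_0)}\big)\exp\Big(-\frac{i\nu_1Nx}{2(N+C_0)}\Big)\Big(\frac{\sin(ex/N)}{ex/N}\Big)^m .
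$$
These functions have type at most $\nu_1/2+\eta=\ell/2$ and satisfy (\ref{int}). The last factor is bounded by $1$ on $\R$, and by $e^{-m}N^2x^{-2}$ for $|x|\geqslant N$. This gives (\ref{bnd}) for large $N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{half}]
The inequalities are strict, so it suffices to treat intervals with a rational centre $t_0$. The sequence $\xi_ne^{i\omega_nt_0}$ has the same law as $\xi_n$. We may therefore assume that $J=(-a,a)$ and that the conclusion of Lemma \ref{local} holds. We also normalize $w_n\leqslant1$.

a) Choose $\rho(w)<\nu_0<\nu'<\nu<\ell<2a$, and let $s$ solve (\ref{real}). After smoothing and a small decrease of $a$ we have $s\in\ell^1$ and $|s_n|\leqslant w_n$. For an interval $I$ put $E_I=\{n\in I:w_n\geqslant e^{-|I|}\}$. We call $I$ \emph{sparse} if
$$
\#E_I\leqslant\nu'|I|\quad\text{and}\quad|I|^2\geqslant\dist(0,I).
$$

We first show that there is a long family of sparse intervals. Let $a_0=0$. Let $a_{j+1}$ be the least integer greater than $a_j+\sqrt{a_j}$ for which $I_j=(a_j,a_{j+1}]$ satisfies $\#E_{I_j}\geqslant\nu_0|I_j|$, and proceed symmetrically on the negative half-axis. If some $a_{j+1}$ does not exist, then the intervals $(a_j+m!,\,a_j+(m+1)!]$ with large $m$ are sparse and form a long family. The same applies on the negative side.

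Otherwise we obtain a partition of $\R$. If it were short, we could take $\lceil\nu_0|I_j|\rceil$ points from each $E_{I_j}$ and get a $\nu_0$-uniform set admissible in (\ref{rho}). This contradicts $\rho(w)<\nu_0$, so the partition is long. The intervals with $|I_j|\leqslant\dist^{1/2}(0,I_j)+1$ make a finite contribution to the defining sum. By minimality, each of the other intervals becomes sparse when its outer endpoint is moved inward by $1$. This gives the required family.

Take $M$ from Lemma \ref{local} and let $I$ be a sufficiently large sparse interval. Cut it into $10M$ equal parts. If $E_I$ has density greater than $\nu$ in some part, then in another part its density is lower than in $I$ by at least $(\nu-\nu')/(10M)$. We pass to that part and repeat. After a bounded number of steps we reach an interval $I'\subset I$ such that $E_I$ has density at most $\nu$ in each of its $10M$ parts. The ratio $|I'|/|I|$ is bounded below independently of $I$.

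Let $N=\lfloor|I'|/4\rfloor$ and let $k$ be an integer in the middle third of $I'$. Then $|k|\leqslant N^3$, $W\subset I'$, and $E=\{k\}\cup(E_I\cap W)$ satisfies (\ref{unif}). Since $s$ is real and $J$ is symmetric, $J$ is also a gap of $\sum s_n\overline\xi_ne^{i\omega_nt}$. Applying (\ref{ann}) to both series, we obtain
$$
\sum_ns_n\overline\xi_n\big(G_1(\omega_n)+\zeta_nG_2(\omega_n)\big)=0.
$$
On $W\setminus E$ we have $|s_n|\leqslant e^{-4N}$. So (\ref{int}) and (\ref{bnd}) yield
$$
|s_k|\leqslant2(2N+1)e^{-3N}+Ce^{-cN}.
$$
The middle thirds of the intervals $I'$ again form a long family, and so do the intervals spanned by the corresponding $\omega_k$. We apply Proposition \ref{known} b) to the measure with masses $s_n\xi_n$ at $\omega_n$ and conclude that $s=0$.

b) Let $S$ be a $\nu_0$-uniform set admissible in (\ref{rho}), with $\nu_0>2a$. Choose $\sigma<\nu_0<\nu<\ell$ and $\eta>0$ such that
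$$
a+\ell/2+\eta<\sigma .
$$
We apply Lemma \ref{type} to the restriction of $w$ to $S$. It gives a nonzero $b\in\ell^1$, supported in $S$, such that $b_n=O(w_n)$ and $\sum b_ne^{i\omega_nt}=0$ on $(-\sigma,\sigma)$. Taking the real or the imaginary part, we make $b$ real. We note that
\begin{equation}\label{uniq}
\text{no nonzero }F\in B_{\sigma'},\ \sigma'<\sigma,\text{ vanishes on }\{\omega_n:b_n\neq0\}.
\end{equation}
Otherwise we could divide out the zero of $F$ at one of these points, with its full multiplicity, and contradict (\ref{ann}).

Let $\{I_j\}$ be a short partition for $S$. After merging finitely many intervals, $\#(S\cap I_j)\leqslant\nu|I_j|$ for all $j$. With $M$ from Lemma \ref{local} and a large constant $N_*$ we put
$$
N(x)=N_*+(1+|x|)^{1/3}+\sup_j\big(4M|I_j|-\dist(x,I_j)\big)_+,\qquad N_k=\lceil N(k)\rceil .
$$
The function $N$ is $\frac43$-Lipschitz. The $j$-th function under the supremum has integral $O(|I_j|^2)$, so shortness gives $\int N(x)(1+x^2)^{-1}dx<\infty$. Every $I_j$ meeting $[k-N_k,k+N_k]$ has length at most $N_k/(2M)$. Hence Lemma \ref{local} applies, for each $k\in S$, to $E=S\cap[k-N_k,k+N_k]$. It gives functions $G_1^k$, $G_2^k$.

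For large $N_*$ the matrix $\big(G_1^k(\omega_n)+\zeta_nG_2^k(\omega_n)\big)_{n,k\in S}$ differs from the identity by an operator of norm at most $1/2$ in $\ell^1(S)$, so it is invertible. If $|x-\omega_k|<N_k$, then $N(x/\pi)\geqslant N_k/2$ by the Lipschitz bound. Therefore $|G_j^k(x)|\leqslant e^{2N(x/\pi)}$ for all real $x$ and all $k$.

Take $\Theta\in B_\eta$ from Proposition \ref{known} c) with $\Omega(x)=3N(x/\pi)$. By (\ref{uniq}) there is $k_0\in S$ with $\Theta(\omega_{k_0})\neq0$. Let $y\in\ell^1(S)$ be the vector which the above matrix maps to $(\delta_{nk_0})$, and put
$$
H_j(z)=\sum_{k\in S}y_k\,(z-\omega_{k_0})\Theta(z)G_j^k(z),\quad j=1,2.
$$
The series converge in $B_{\ell/2+\eta}$, and $H_1(\omega_n)+\zeta_nH_2(\omega_n)=0$ for all $n\in S$. The pair $(H_1,H_2)$ is nonzero, because $H_1'+\zeta_{k_0}H_2'$ equals $\Theta(\omega_{k_0})$ at $\omega_{k_0}$. By (\ref{uniq}) there is $k_1$ with $b_{k_1}\neq0$ and $|H_1(\omega_{k_1})|=|H_2(\omega_{k_1})|\neq0$. We multiply the pair by a constant so that $H_1(\omega_{k_1})=\xi_{k_1}$.

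The function $H(z)=H_1(z)-\overline{H_2(\overline z)}$ satisfies
$$
\overline\xi_nH(\omega_n)=2\operatorname{Re}\big(\overline\xi_nH_1(\omega_n)\big),\quad n\in S.
$$
So $s_n=b_n\overline\xi_nH(\omega_n)$ is a real sequence with $s_n=O(w_n)$ and $s_{k_1}\neq0$. Finally, (\ref{ann}) for $b$ and $F(z)=H(z)e^{izt}$, $|t|<a$, gives (\ref{real}).
\end{proof}

We shall also have to exclude complex multipliers that tend to a nonzero constant.

\begin{lemma}\label{const}
Let $w\geqslant0$ be a fixed bounded sequence with infinitely many nonzero terms. With probability one there is no complex sequence $\eps_n\to0$ for which $\sum(1+\eps_n)w_n\xi_ne^{i\omega_nt}$ has a gap.
\end{lemma}

\begin{proof}
There are a number $q$ and a sequence of pairs of integers $(m,p)$, with $p\geqslant1$, $|m|\to\infty$ and $w_m>0$, such that
\begin{equation}\label{peak}
|\omega_n|^pw_n\leqslant|\omega_m|^pw_m(1+|\omega_n-\omega_m|)^q\quad\text{for all }n.
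\end{equation}
Indeed, if $w$ decreases faster than any power, let $m$ maximize $|\omega_n|^pw_n$ and let $p\to\infty$. Otherwise fix $p$ for which $|\omega_n|^pw_n$ is unbounded. Let $m$ maximize $|\omega_n|^pw_n(1+\eta|\omega_n|)^{-p-1}$ and let $\eta\to0$; here $q=p+1$.

Fix an interval $J$ with rational ends and $\varphi\in C_0^\infty(J)$ with $\widehat\varphi(0)=1$. Along our sequence put
$$
X=\sum_n\frac{\omega_n^pw_n}{\omega_m^pw_m}\,\widehat\varphi(\omega_n-\omega_m)\,\xi_n .
$$
By (\ref{peak}) the terms are $O((1+|n-m|)^{-2})$ uniformly. Suppose that $J$ is a gap of a series from the statement. Testing its $p$-th derivative against $\varphi(t)e^{-i\omega_mt}$, we find that $X\to0$. On the other hand, $X-\xi_m$ is independent of $\xi_m$, so $\mathbb P(|X|\leqslant\eta)\leqslant\eta$ for every $\eta>0$. By Fatou's lemma $\mathbb P(X\to0)=0$.
\end{proof}

\section{Equations for the response.}

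We write $R=(f,g)$. Let $(q_{ij})$ be the matrix of $P$ in the variables $(v+u,v-u)$. We put
$$
e_1=\exp\int_0^xq_{11},\quad e_2=\exp\Big(-\int_0^xq_{22}\Big),\quad y_1=e_1(v+u),\quad y_2=e_2(v-u).
$$
Then (\ref{sys}) takes the form
\begin{equation}\label{red}
\begin{gathered}
(\p_x-\p_t)y_1=\alpha y_2,\qquad(\p_x+\p_t)y_2=\beta y_1,\\
y(0,t)=f(t)\,(1,1),\qquad y(1,t)=g(t)\,(c_1,c_2),
\end{gathered}
\end{equation}
where $\alpha=-q_{12}e_1/e_2$, $\beta=q_{21}e_2/e_1$ and $c_j=e_j(1)$. We call $(\alpha,\beta,c_1,c_2)$ the \emph{reduced coefficients}. Matrices with the same reduced coefficients have the same set of responses. The matrix $P$ is conservative if and only if $q_{11}$, $q_{22}$ are purely imaginary and $\beta=\overline\alpha$. In that case $|c_j|=1$.

For $0\leqslant x\leqslant\frac12$ we solve (\ref{red}) from the side $x=0$ by the usual transformation formula (cf. \cite{TY1}):
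\begin{equation}\label{tr}
\begin{aligned}
y_1(x,t)&=f(t+x)+\int_{-x}^xk_1(x,s)f(t+s)\,ds,\\
y_2(x,t)&=f(t-x)+\int_{-x}^xk_2(x,s)f(t+s)\,ds.
\end{aligned}
\end{equation}
Here $k$ is the unique solution, in the triangle $|s|\leqslant x\leqslant\frac12$, of the Goursat problem
\begin{equation}\label{gour}
\begin{gathered}
(\p_x+\p_s)k_1=\alpha k_2,\qquad(\p_x-\p_s)k_2=\beta k_1,\\
2k_1(x,-x)=\alpha(x),\qquad2k_2(x,x)=\beta(x).
\end{gathered}
\end{equation}
It is obtained by successive approximations and belongs to $C^1$. We put $h_j=k_j(\frac12,\cdot)$. The next lemma is a form of the layer stripping argument, see \cite{BLK}.

\begin{lemma}\label{strip}
The map $(\alpha,\beta)\mapsto(h_1,h_2)$ from $C^1[0,\frac12]^2$ to $C^1[-\frac12,\frac12]^2$ is injective, has open range, and has a continuous inverse. Moreover:
\begin{itemize}
\item[a)] $k$, $\alpha$, $\beta$ depend on $h$ holomorphically in the uniform norm;
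\item[b)] the values of $\alpha,\beta,\alpha',\beta'$ at $\frac12$ depend only on the values of $h,h'$ at $\pm\frac12$;
\item[c)] $\beta=\overline\alpha$ if and only if $h_2(s)=\overline{h_1(-s)}$.
\end{itemize}
\end{lemma}

\begin{proof}
We integrate (\ref{gour}) from $x=\frac12$ and eliminate $\alpha$ and $\beta$:
\begin{align*}
k_1(x,s)&=h_1(s+\tfrac12-x)-2\int_x^{1/2}k_1(r,-r)\,k_2(r,s+r-x)\,dr,\\
k_2(x,s)&=h_2(s-\tfrac12+x)-2\int_x^{1/2}k_2(r,r)\,k_1(r,s-r+x)\,dr.
\end{align*}
By Gronwall's inequality this system has at most one continuous solution. Its linearization at a solution is the identity plus a Volterra operator. By the implicit function theorem the system is solvable for all nearby $h$, and the solution is holomorphic in $h$.

For such a solution define $\alpha$, $\beta$ by the second line of (\ref{gour}), and regard the system as a linear one with these continuous coefficients. If $h\in C^1$, its successive approximations are in $C^1$, and their $s$-derivatives are the successive approximations for the data $h'$. So $\p_sk$ is continuous and depends continuously on $h\in C^1$. By the equations the same is true of $\p_xk$. Hence $\alpha,\beta\in C^1$ depend continuously on $h$, and $k$ solves (\ref{gour}). This proves the first assertion and a).

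For b), note that $\alpha(\frac12)=2h_1(-\frac12)$ and $\alpha'(\frac12)=2\alpha(\frac12)h_2(-\frac12)-4h_1'(-\frac12)$, and similarly for $\beta$. For c), note that $\big(\overline{k_2(x,-s)},\overline{k_1(x,-s)}\big)$ solves (\ref{gour}) with the coefficients $(\overline\beta,\overline\alpha)$, and use injectivity.
\end{proof}

The pair $\big(y_2(1-x,t)/c_2,\ y_1(1-x,t)/c_1\big)$ equals $g(t)(1,1)$ at $x=0$. It satisfies equations of the form (\ref{red}) with the coefficients $-(c_1/c_2)\beta(1-x)$ and $-(c_2/c_1)\alpha(1-x)$. So (\ref{tr}) and Lemma \ref{strip} apply to the right half of the interval as well. Let $l_1,l_2$ be the corresponding analogues of $h_1,h_2$.

For a row function $L$ on $[-\frac12,\frac12]$ we write
$$
(L\star R)(t)=\int_{-1/2}^{1/2}\big(L^{(1)}(s)f(t+s)+L^{(2)}(s)g(t+s)\big)\,ds .
$$
With $K_1=(h_1,-c_1l_2)$ and $K_2=(h_2,-c_2l_1)$ we define
\begin{equation}\label{delay}
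\begin{aligned}
(\LL_1R)(t)&=f(t+\tfrac12)-c_1g(t-\tfrac12)+(K_1\star R)(t),\\
(\LL_2R)(t)&=f(t-\tfrac12)-c_2g(t+\tfrac12)+(K_2\star R)(t).
\end{aligned}
\end{equation}

\begin{lemma}\label{resp}
\begin{itemize}
\item[a)] The map $D\mapsto R|_{(0,1)}$ is an isomorphism of $L_2(0,1;\CC^2)$.
\item[b)] Every response satisfies $\LL_1R=\LL_2R=0$ on $\R$.
\item[c)] Let $-\infty\leqslant t_0\leqslant0$ and $1\leqslant t_1\leqslant\infty$. Suppose that $R\in L_{2,\mathrm{loc}}$ vanishes on $(0,1)$ and $\LL_1R=\LL_2R=0$ on $(t_0+\frac12,t_1-\frac12)$. Then $R=0$ on $(t_0,t_1)$.
\end{itemize}
\end{lemma}

\begin{proof}
For classical solutions, (\ref{tr}) follows from (\ref{gour}) and uniqueness in the lateral Cauchy problem. At $t=\frac12$ it is a Volterra system of the second kind for $f(\frac12\pm x)$, and on the right half the same holds for $g$. So $U(\cdot,\frac12)$ is the image of $R|_{(0,1)}$ under an isomorphism. The system (\ref{sys}) generates a group, and classical solutions are dense. This proves a) and extends (\ref{tr}) to all solutions.

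The equation $\LL_jR=0$ says that the two expressions for $y_j(\frac12,t)$ agree, which proves b).

For c), suppose that $R$ vanishes on an interval of length $1$. On each adjacent unit interval, within $(t_0,t_1)$, the equations then form a homogeneous Volterra system of the second kind for $R$, because $c_1c_2\neq0$. So $R$ vanishes there too, and we continue by steps.
\end{proof}

Let $A$ be the generator of (\ref{sys}). By \cite{TY1,TY2} its root vectors form a Riesz basis. Apart from $2n_0-1$ eigenvalues, counted with multiplicity, its spectrum consists of simple eigenvalues $i\omega_n$, $|n|\geqslant n_0$, which satisfy (\ref{freq}). We normalize the eigenvectors by $\phi_n(0)=(0,1)^T$ and write $\phi_n(1)=(0,\kappa_n)^T$. By Gronwall's inequality $|\phi_n(x)|$ is bounded above and below uniformly in $n$ and $x$. If $d_n$ is the coefficient of $\phi_n$ in the expansion of $D$, then $d\in\ell^2$ and
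\begin{equation}\label{ser}
R(t)=R_0(t)+\sum_{|n|\geqslant n_0}d_ne^{i\omega_nt}(1,\kappa_n),
\end{equation}
where $R_0$ is an exponential polynomial. We put $\rho(P,D)=\rho\big((|d_n|)\big)$; the finitely many missing terms do not affect this number.

The operation $L\star$ multiplies the $n$-th term of (\ref{ser}) by
$$
m_n(L)=\int_{-1/2}^{1/2}\big(L^{(1)}(s)+\kappa_nL^{(2)}(s)\big)e^{i\omega_ns}ds,
$$
and $m_n(L)\to0$ as $|n|\to\infty$.

Now let $P$ be conservative. Then $A$ is skew-adjoint and all its eigenvalues are simple. We number the $\omega_n$ increasingly by $n\in\Z$ and omit $R_0$. For the solution $e^{i\omega_nt}\phi_n$, uniqueness in the Cauchy problem gives $y_2(x,0)=\overline{y_1(x,0)}$, and so $\overline\kappa_n=c_1c_2\kappa_n$. We introduce the notation
$$
L^\sharp(s)=\Big(\overline{L^{(1)}(-s)},\ c_1c_2\,\overline{L^{(2)}(-s)}\Big).
$$
Then
\begin{equation}\label{sym}
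m_n(L^\sharp)=\overline{m_n(L)},\qquad K_2=K_1^\sharp .
\end{equation}
By Lemma \ref{strip} c), applied on both halves, the second relation is equivalent to $\beta=\overline\alpha$ whenever $|c_1|=|c_2|=1$.

\section{Application to the extension of the inverse data.}

\subsection{Construction of counterexamples}

\begin{proposition}\label{counter}
Let $T>1$. Suppose that $(\mu_n)$ is bounded, $(\mu_nd_n)\neq0$, and the series $\Phi(t)=\sum\mu_nd_ne^{i\omega_nt}$ vanishes in a neighbourhood of $[\frac12,T-\frac12]$. Then arbitrarily close to $(P,D)$ in $C^1\times L_2$ there are pairs $(\wt P,\wt D)$ such that $\wt R=R$ on $(0,T)$ and $\wt R\not\equiv R$. They can be chosen so that:
\begin{itemize}
\item[a)] if $P$ is conservative and all $\mu_n$ are real, then $\wt P$ is conservative;
\item[b)] if $A$ has simple spectrum and $D$ is generic, then the same holds for $\wt A$ and $\wt D$.
\end{itemize}
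\end{proposition}

\begin{proof}
By smoothing we may assume that $\mu_n$ decreases rapidly. Let $\psi_n$ be the eigenvectors of $A^*$ biorthogonal to $\phi_n$. For a real polynomial $p$ put $\Psi_p=\sum\overline{p(\omega_n)\mu_n}\,\psi_n$. This vector lies in the domain of $(A^*)^2$, hence in $H^2\subset C^1$.

We substitute (\ref{tr}) and its analogue on the right half into $(U(\cdot,t),\Psi_p)$ and change the order of integration. For every solution of (\ref{sys}) with the matrix $P$ this gives
\begin{equation}\label{pair}
(U(\cdot,t),\Psi_p)=(L_p\star R)(t).
\end{equation}
The kernel $L_p$ depends linearly on $p$ and is of class $C^1$ on $[-\frac12,0]$ and on $[0,\frac12]$. We require the one-sided values of $L_p$ and $L_p'$ at $0$ and $\pm\frac12$ to vanish. These are finitely many real linear conditions, so some $p\neq0$ satisfies them. We fix this $p$ and write $L=L_p\in C^1$.

By (\ref{pair}), $m_n(L)=p(\omega_n)\mu_n$. For the given response, $L\star R=p(-i\p_t)\Phi$ vanishes on $(\frac12,T-\frac12)$. Since $\Phi$ has a gap, infinitely many $\mu_nd_n$ are nonzero. So $L\star R$ has a nonzero coefficient, and $L\star R\not\equiv0$ by Lemma \ref{type}.

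For small $\eps\in\CC$ we replace $K_1$, $K_2$ by $K_1+\eps L$, $K_2+\eps L$ and keep $c_1$, $c_2$. Lemma \ref{strip} provides coefficients $\alpha_\eps$, $\beta_\eps$ with these kernels on each half of $[0,1]$. By part b) of that lemma they belong to $C^1[0,1]$. Together with the old $q_{11}$, $q_{22}$ they define a matrix $P_\eps$, and $P_\eps\to P$ in $C^1$ as $\eps\to0$.

By Lemma \ref{resp} a) there is a state $D_\eps$ whose response $R_\eps$ equals $R$ on $(0,1)$. The construction in that lemma and Lemma \ref{strip} a) show that $D_\eps$ is holomorphic in $\eps$, with $D_0=D$. The operators (\ref{delay}) of the new system satisfy
$$
\LL_j^\eps(R-R_\eps)=\eps\,L\star R,\quad j=1,2.
$$
Hence $R_\eps=R$ on $(0,T)$ by Lemma \ref{resp} c), while $R_\eps\not\equiv R$ for $\eps\neq0$.

In case a) the numbers $m_n(L)$ are real, so $m_n(L-L^\sharp)=0$ for all $n$ by (\ref{sym}). Thus $L-L^\sharp$ annihilates all responses, and $L=L^\sharp$ by Lemma \ref{resp} a). For real $\eps$ we get $K_2+\eps L=(K_1+\eps L)^\sharp$, so $P_\eps$ is conservative.

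In case b) the resolvent of $A$ is bounded outside disjoint discs of a fixed radius around the eigenvalues. So there is $\eps_0>0$ such that for $|\eps|<\eps_0$ the spectrum of $A_\eps$ consists of one simple eigenvalue in each disc. The corresponding Riesz projections of $D_\eps$ are holomorphic in $\eps$ and nonzero at $\eps=0$. Hence all of them are nonzero outside a countable set of values of $\eps$.
\end{proof}

\subsection{Arbitrary coefficients}

\begin{theorem}\label{general}
For all $P\in C^1([0,1];\CC^{2\times2})$ and $D\in L_2(0,1;\CC^2)$,
$$
T_*(P,D)=1+2\rho(P,D).
$$
\end{theorem}

\begin{proof}
Let $T>1+2\rho$ and $\wt R=R$ on $(0,T)$. By Lemma \ref{resp} b) the functions $\wt\LL_jR$ vanish on $(\frac12,T-\frac12)$, an interval longer than $2\rho$. By (\ref{ser}), each of them is an exponential polynomial plus a series with coefficients $O(|d_n|)$. We remove the exponential polynomial by a differential operator and apply Lemma \ref{type}. It follows that $\wt\LL_jR$ is itself an exponential polynomial, and hence is zero. Thus $\wt\LL_j(R-\wt R)=0$ on $\R$, and $\wt R=R$ by Lemma \ref{resp} c).

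If $1<T<1+2\rho$, then Lemma \ref{type} and a translation supply the multipliers required in Proposition \ref{counter}. If $T<1$, then by Lemma \ref{resp} a) we can keep $P$ and change $D$ without changing the response on $(0,T)$.
\end{proof}

By Remark \ref{ex}, for every $P$ each number in $[1,3]$ is the critical time of a generic state.

\subsection{Conservative systems}

\begin{theorem}\label{cons}
Let $P\in C^1([0,1];\CC^{2\times2})$ be conservative and let $w\in\ell^2(\Z)$, $w\geqslant0$. Let $D=\sum w_n\xi_n\phi_n$, where the $\xi_n$ are independent and uniformly distributed on the unit circle. Then almost surely
$$
T_*^c(P,D)=1+\rho(w).
$$
\end{theorem}

\begin{proof}
As above, $1\leqslant T_*^c\leqslant T_*$. So Theorem \ref{general} covers the case $\rho(w)=0$, and we may assume that $w$ has infinite support. We work on the event where the conclusions of Theorem \ref{half} and Lemma \ref{const} hold.

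If $1<T<1+\rho(w)$, then Theorem \ref{half} b) gives a nonzero solution $s$ of (\ref{real}) in a neighbourhood of $[\frac12,T-\frac12]$. We apply Proposition \ref{counter} a) with $\mu_n=s_n/w_n$, taking $\mu_n=0$ when $w_n=0$.

Now let $T>1+\rho(w)$, let $\wt P$ be conservative, and let $\wt R=R$ on $(0,T)$. Then the functions $\wt\LL_jR$ vanish on $(\frac12,T-\frac12)$. The operator $\LL_1$ annihilates $e^{i\omega_nt}(1,\kappa_n)$, so $c_1\kappa_ne^{-i\omega_n/2}=e^{i\omega_n/2}+o(1)$. Consequently
$$
(\wt\LL_1R)(t)=\sum_n\big(1-\wt c_1/c_1+o(1)\big)\,w_n\xi_ne^{i\omega_n(t+1/2)},
$$
and Lemma \ref{const} gives $\wt c_1=c_1$. The same argument for $\wt\LL_2$ gives $\wt c_2=c_2$.

The operation $\sharp$ is therefore the same for both systems. For $L=\wt K_1-K_1$ the relations (\ref{sym}) yield
$$
\wt\LL_1R=\sum m_n(L)\,w_n\xi_ne^{i\omega_nt},\qquad
\wt\LL_2R=\sum\overline{m_n(L)}\,w_n\xi_ne^{i\omega_nt}.
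$$
So the real sequences $w_n\operatorname{Re}m_n(L)$ and $w_n\operatorname{Im}m_n(L)$ solve (\ref{real}) on an interval longer than $\rho(w)$. Both vanish by Theorem \ref{half} a). Thus $\wt\LL_jR=0$ on $\R$, and $\wt R=R$ by Lemma \ref{resp} c).
\end{proof}

\begin{remark}
The exceptional phases cannot be ignored. Let $P$ be conservative, $1<T<1+2\rho(w)$, and $d_n=w_ne^{-i\omega_nT/2}$. By Lemma \ref{type} there is a real sequence $b\neq0$, $b_n=O(w_n)$, whose series vanishes near $[\frac{1-T}2,\frac{T-1}2]$. Then Proposition \ref{counter} applies with the real multipliers $b_n/w_n$. Taking $w_n=(1+n^2)^{-1}$, we obtain for every $T<3$ two conservative systems with generic states whose responses agree on $(0,T)$ but not on $\R$.
\end{remark}

\subsection{Identification of the system}

\begin{proposition}
Let $D$ be generic. The record $R|_{(0,T)}$ determines the reduced coefficients if $T>T_*(P,D)$, and does not determine them if $T<T_*(P,D)$. Within the conservative class the same holds with $T_*^c(P,D)$.
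\end{proposition}

\begin{proof}
Above the critical time we have $\wt\LL_jR=0$ on $\R$. The closed span of the trajectory of $D$ is invariant under the Riesz projections of $A$. Each eigenvalue has a single Jordan chain and $D$ is generic, so this span is the whole space. Hence $\wt\LL_j$ annihilates every response of the system with the matrix $P$.

Applying $\wt\LL_j-\LL_j$ to $e^{i\omega_nt}(1,\kappa_n)$ and letting $n\to\infty$, we get $\wt c_j=c_j$. Then $\wt K_j=K_j$ by Lemma \ref{resp} a), and $(\wt\alpha,\wt\beta)=(\alpha,\beta)$ by Lemma \ref{strip}.

Now let $T$ be below the critical time. If $T\leqslant1$, every matrix fits the record by Lemma \ref{resp} a). If $T>1$, there is an admissible pair with the same record and a different response. By Lemma \ref{resp} b) and c), its reduced coefficients are different.
\end{proof}

\end{document}
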